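# Duration of Memory in an Impulse-Driven Stochastic Neuronal Oscillator with Infinite Relaxation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy neuronal oscillator is expected to forget its initial phase. We ask how long a prescribed impulse train, which has no access to the state, can postpone this. The model is the phase equation of the stochastic Poincaré oscillator at infinite relaxation rate, with fixed noise strength $\epsilon>0$ and impulse amplitudes in $[-A,A]$, where $0<A<1$. Put $\gamma=-\epsilon^{-2}\log(1-A^2)$. Among all trains with instantaneous rate at most $R$, the longest memory time is $\exp\{(\gamma+o(1))R\log R\}$ as $R\to\infty$. If the rate grows as $c\log t/\log\log t$, then $c=1/\gamma$ is a sharp threshold. Below it, the product of the Markov operators is weakly ergodic for every choice of amplitudes. Above it, alternating impulses preserve information forever. At rates of this order at most one bit survives, and it can survive only if the expected number of spikes up to time $t$ is at most $t^{o(1)}$. Rates of order $(\log t)^{1+\beta}$, for any $\beta>0$, suffice to keep the bit forever in the spike times of an oscillator that continues to fire. If all amplitudes have one sign, memory decays exponentially, uniformly in the timing of the impulses. If only the mean rate is restricted, the threshold falls by at most a factor of two.

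## I. INTRODUCTION

The timing of a spike depends on recent input and on the earlier state of the neuron. How long the second dependence lasts matters for neural coding, because a spike pattern can represent a recent stimulus reliably only after the earlier state has been forgotten. Intrinsic noise promotes forgetting. The input, however, also shapes the dynamics, and it may work against the noise.

The Poincaré oscillator is a standard model of an impulse-driven pacemaker [1]. Yamanobe [2,3] added noise to its membrane potential and expressed the response to time-varying impulses as a product of stochastic phase transition operators (SPTOs). Reference [3] derives a phase equation for infinite relaxation rate and examines numerically how far into the past the firing rate depends on earlier activity. It infers weak ergodicity of the product, that is, eventual loss of the initial density, from the positivity of the discretized factors. This inference is valid when the input parameters stay in a compact set. It gives no information when the intervals between impulses shrink.

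For a single repeated operator, forgetting is a spectral question [4,5]. For products, the classical tool is the coefficient of ergodicity [6]. A uniform bound on it yields fading memory in noisy analog networks [7], and uniform loss of memory underlies a recent theory of nonautonomous linear response [8]. The closest precedent for a sharp threshold is Hajek's theorem on simulated annealing [9], in which the landscape is fixed and the noise decreases. In our problem the noise strength is fixed, and the input must create the landscape. That rapid alternation can create stable states is Kapitza's effect [10], and optimal deterministic versions of it are studied in [11]. We know of no earlier determination of the longest memory that an input can produce in a noisy oscillator.

In this paper, we solve this problem for the phase equation of [3], at the level of the leading exponent, for amplitudes bounded by $A<1$. We find the growth of the instantaneous input rate at which weak ergodicity can first fail, and we show how the surviving memory restricts spike generation. We also prove that impulses of one sign, which include the constant-amplitude inputs of [3], give uniform forgetting at all rates. Besides [6], the proofs use three familiar ideas: the action of a controlled path [12], reflection coupling [13], and the invariance of cross ratios under sinusoidal phase dynamics [14].

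## II. METHODS

### A. Phase equation and input impulses

In the angle $\theta=2\pi\Phi$, the phase equation of [3] is the Itô equation
$$d\theta=\Big(2\pi+\frac{\epsilon^2}{2}\sin2\theta\Big)dt-\epsilon\sin\theta\,dW. \tag{1}$$
An impulse of amplitude $a$ sends $\theta$ to $\arg(e^{i\theta}+a)$. A spike is a crossing of $\theta=0$. Paths are taken to be right-continuous.

We fix $\epsilon>0$ and $0<A<1$. A *train* is a deterministic increasing sequence of times $t_n\to\infty$ with amplitudes $A_n\in[-A,A]$. Its intervals are $I_n=t_{n+1}-t_n$, and its instantaneous rate is $f_n=1/I_n$. We write
$$\kappa_a=-\log(1-a^2),\qquad \kappa=\kappa_A,\qquad \gamma=\frac{\kappa}{\epsilon^2},\qquad \Lambda(t)=\frac{\log t}{\log\log t}.$$
Unspecified positive constants $C,c$ depend only on $A$, $\epsilon$ and any auxiliary parameters that have been fixed.

### B. SPTOs and weak ergodicity

Let $P_{s,t}(\theta,\cdot)$ be the law of the phase just before time $t$, given the phase $\theta$ just before time $s$. Then $P_{t_n,t_{n+1}}$ is the exact SPTO of Eq. (1). The Gaussian kernel of [3] is its small-noise approximation, which we consider at the end of Sec. III A.

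Define
$$\delta(s,t)=\sup_{\theta,\theta',B}|P_{s,t}(\theta,B)-P_{s,t}(\theta',B)|,\qquad \alpha(s,t)=1-\delta(s,t).$$
We call $\alpha$ the *overlap*. Since $\delta$ is submultiplicative [6], nonoverlapping windows $[s_j,s_j']\subset[s,t]$ give
$$\delta(s,t)\le\exp\Big(-\sum_j\alpha(s_j,s_j')\Big). \tag{2}$$
The product is *weakly ergodic* if $\delta(s,t)\to0$ as $t\to\infty$ for every $s$. This implies the definition in [3], which uses pairs of densities. Our counterexamples violate both definitions.

The longest memory time at rate $R$ is
$$T_{\max}(R)=\sup\ \inf\{t:\delta(s,s+t)\le1/2\},$$
where the supremum is over all $s$ and all trains with $f_n\le R$ for every $n$.

### C. A coordinate with additive noise

Put $z=\operatorname{artanh}(\cos\theta)\in[-\infty,\infty]$ and $\sigma=\operatorname{sign}(\sin\theta)$. We call $\sigma=1$ the upper half of the cycle and $\sigma=-1$ the lower half. In either half, Itô's formula gives
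$$dz=\mu\,dt+\epsilon\,dW,\qquad \mu=-2\pi\sigma\cosh z-\frac{\epsilon^2}{2}\tanh z. \tag{3}$$
An impulse preserves $\sigma$ and sends $z$ to $G_a(z)$, where
$$\sinh G_a(z)=\sinh z+a\cosh z=\sqrt{1-a^2}\,\sinh(z+\operatorname{artanh}a). \tag{4}$$
Thus an impulse is a translation by $\operatorname{artanh}a$, followed by the flow of $\dot z=-\tanh z$ for time $\kappa_a/2$. Consequently
$$0<G_a'\le1,\qquad |G_a(z)-z-\operatorname{artanh}a|\le\kappa_a/2, \tag{5}$$
and the expression inside the modulus tends to $\mp\kappa_a/2$ as $z\to\pm\infty$. No impulse moves $z$ by more than $J=-\log(1-A)$.

The translations can be removed. Let $U$ be $\epsilon W$ plus the sum of $\operatorname{artanh}A_n$ over the impulses received so far. Let $\vartheta$ be the phase with coordinates $(z-U,\sigma)$. Between impulses it solves the ordinary differential equation
$$\dot\vartheta=2\pi(\cosh U+\sinh U\cos\vartheta)+\frac{\epsilon^2}{2}\sin\vartheta\cos\theta, \tag{6}$$
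and at an impulse it jumps by at most $\kappa_a/2$. This defines the solution for every continuous path $W$.

At $\vartheta=0,\pi$, the right side of Eq. (6) is positive, so these points are crossed only forward. The state traverses the upper half from $z=+\infty$ to $-\infty$ and returns through the lower half. The shift $\theta\mapsto\theta+\pi$ reverses the signs of $z,\sigma,a$ and $W$, so the estimates below have mirror versions.

We use two standard facts about Brownian motion. If $g$ is piecewise linear and $g(0)=0$, the Cameron–Martin formula and Jensen's inequality give
$$\Pr\Big(\sup_{[0,\tau]}|\epsilon W-g|\le r\Big)\ge e^{-\int_0^\tau\dot g^2/(2\epsilon^2)}\Pr\Big(\sup_{[0,\tau]}|\epsilon W|\le r\Big). \tag{7}$$
If $\omega$ is the range (maximum minus minimum) of $\epsilon W$ over a time $\tau$, then scaling and Gaussian concentration give
$$\mathbf E\exp\Big\{(1-\eta)\frac{\omega^2}{2\epsilon^2\tau}\Big\}\le C_\eta\qquad(0<\eta<1). \tag{8}$$

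### D. Transitions between consecutive impulses

Consider a period in which the impulses are at least $1/R$ apart, with $R$ large. We insert impulses of amplitude zero and discard short end pieces, so that $1/R\le I_k\le2/R$. *Step* $k$ consists of the $k$th impulse and the interval after it. Write $G_k=G_{A_k}$, $z_k=z(t_k-)$, and
$$L=\log R,\qquad b=L-\log L,\qquad \ell=\lceil L^{3/2}\rceil,\qquad d=2b/\ell.$$
For $|z|\le b+C$, both $\mu$ and $\partial_z\mu$ are $O(R/L)$. In this region the drift contributes $O(1/L)$ per step.

**Lemma 1.** For large $R$, every step has the following properties.

(i) If $|z_k|,|x|\le b+1$, the density of $z_{k+1}$ at $x$, in the same half, is at least $\exp\{-CR[(x-G_k(z_k))^2+L^{-2}]\}$.

(ii) If $z_k\ge b$, in either half, and $|x-b|\le J+2$, the density of $z_{k+1}$ at $x$ in the upper half is at least $\exp(-CR\log^2L)$.

(iii) Let $Z,Z'\in[-b,b]$ and $y=Z'-G_k(Z)$. From any state with $z_k\le Z$,
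$$\Pr(z_{k+1}\le Z')\ge\frac12\exp\Big\{-\frac{(|y|+C/L)^2}{2\epsilon^2I_k}\Big\}.$$

*Proof.* Suppose that $|\mu|,|\partial_z\mu|\le B$ within distance 1 of the segment joining $z$ and $x$. Let $1/(4R)\le\tau\le2/R$. The Brownian bridge from $z$ to $x$ in time $\tau$ stays in this region with probability at least $1/2$. Its Girsanov weight is
$$\exp\Big\{\epsilon^{-2}\int_z^x\mu-\int_0^\tau\Big(\frac{\mu^2}{2\epsilon^2}+\frac{\partial_z\mu}2\Big)dt\Big\}.$$
The transition density of Eq. (3) is therefore at least
$$\exp\{-C[R(x-z)^2+B^2/R+1]\}. \tag{9}$$
Taking $B=CR/L$ proves (i).

For (ii), let $g$ rise linearly by $\log L+C_1$ in the first quarter of the step and then stay constant. Require $|\epsilon W-g|\le1$ during the first three quarters. By Eq. (7), this has probability at least $\exp(-CR\log^2L)$. On this event $z\ge b-J-3$ throughout, because the drift is small just below $b$.

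A state that is still in the lower half after the first quarter has $z\ge L+C_1-J-2$. For large $C_1$, comparison with $\dot q=ce^q$ shows that it reaches $+\infty$ during the second quarter. Thus every state is in the upper half throughout the third quarter. Comparison with $\dot q=-ce^q$ gives $z\le L+C$ at the end of that quarter. Now apply Eq. (9) to the last quarter, with $B=CR$.

For (iii), let $w$ be $z$ minus the linear interpolation from $G_k(Z)$ to $Z'$. Just after the impulse, $w\le0$. Require $\epsilon W$ to stay within $1/L$ of the line with total increment $y-C_2/L$. Over any time interval spent in the strip $|w|\le1$, the increase of $w$ is then $O(1/L)$. Hence $w$ never reaches 1, and if it is ever at most $-1$, it ends below zero. If it spends the whole step in the strip, its total increment is negative for large $C_2$. Equation (7) gives the stated probability. ∎

### E. Erasure of the past state

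Let $\operatorname{clip}$ denote the projection onto $[-b,b]$. A *track* is a sequence $Z_m,\dots,Z_n$ in $[-b,b]$, together with controls $y_k$, such that
$$Z_{k+1}=\operatorname{clip}(G_k(Z_k)+y_k).$$
Its action is $\|y\|^2=\sum_k y_k^2/(2\epsilon^2I_k)$. We call it *erasing* if $n-m\le2\ell$, $|Z_n|=b$, and either $Z_m=-Z_n$ or $n-m\ge\ell$.

**Lemma 2.** For every erasing track there is a probability measure $\nu$ such that, for all $\theta$,
$$P_{t_{m-1},t_{n+1}}(\theta,\cdot)\ge e^{-(\|y\|+\rho)^2}\nu,\qquad \rho=CR^{1/2}L^{1/4}.$$

*Proof.* By symmetry, let $Z_n=-b$. If $Z_m\ne b$, consider the track $\tilde Z$ that starts at $b$ and has controls $y_k-d$. Both $G_k$ and $\operatorname{clip}$ are nondecreasing and 1-Lipschitz. Hence $(\tilde Z_k-Z_k)^+$ decreases by at least $d$ per step until it vanishes, and $\tilde Z_n=-b$. This replacement changes $\|y\|$ by at most $Cd\sqrt{\ell R}\le CR^{1/2}L^{1/4}$. We may thus assume that $Z_m=b$.

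Let $n'$ be the first visit to $-b$, and let $m'$ be the last earlier visit to $b$. Between them, clipping can occur only in the final step. In that step $|Z_{k+1}-G_k(Z_k)|\le|y_k|+J$.

From any state, step $m'-1$ gives $z_{m'}\le b$ with probability at least $\exp(-CR\log^2L)$. This follows from Lemma 1(ii) if $z_{m'-1}>b$, and from Lemma 1(iii) otherwise. Repeated use of Lemma 1(iii) then keeps $z_k\le Z_k$ up to $k=n'$. Finally, the mirror version of Lemma 1(ii) gives a density on $[-b,-b+1]$ in the lower half that is common to all initial states.

We multiply these bounds and use the triangle inequality for $\|\cdot\|$. All correction terms are absorbed in $\rho$. Propagating the common measure to $t_{n+1}$ gives $\nu$. ∎

### F. Alternating impulses

Let $A_n=(-1)^nA$. The translations in Eq. (4) then cancel in pairs. Given a small $\eta'>0$, choose $M>J+1$ so large that two consecutive impulses, both received in $z\ge M$ or both in $z\le-M$, together reduce $|z|$ by at least $\kappa-\eta'$.

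A *passage* is a time interval $(\tau_0,\tau_1)$ on which $M<|z|<b$, with $|z(\tau_0)|\le M+J$ and $|z(\tau_1)|\ge b$. A state with $|z|\le M$ cannot leave its half without a passage.

**Lemma 3.** For every $\eta>0$, one can choose $M$ so that the following holds for large $R$. Suppose that the amplitudes alternate as above and that, from time $t$ on, no gap between impulses exceeds $1/R$. Then the probability that a passage begins in $[t,t+1]$ is at most $e^{-(\gamma-\eta)RL}$.

*Proof.* Suppose that the duration of a passage lies in $[(k-2)/R,(k-1)/R)$, where $k\ge2$. The passage is contained in one of $O(R)$ fixed time intervals of length $k/R$. Its impulses reduce $|z|$ by at least $k(\kappa-\eta')/2-C$, and its drift contributes $O(k/L)$. The range of $\epsilon W$ on the containing interval is therefore at least
$$r_k=b-C+k\lambda,\qquad \lambda=\kappa/2-\eta'.$$
We have $r_k^2/k\ge\max\{4(b-C)\lambda,\ k\lambda^2\}$. By Eq. (8), the total probability is at most
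$$CR\sum_k\exp\Big\{-\frac{(1-\eta')Rr_k^2}{2\epsilon^2k}\Big\}\le CRL\exp\Big\{-\frac{2(1-\eta')\lambda R(b-C)}{\epsilon^2}\Big\}.$$
Taking $\eta'$ small proves the lemma. ∎

We also need a deterministic *holding property*. Take $\eta'\le\kappa/4$ and $M_1=M+8J$. Suppose that $z$ changes by at most $\min(\kappa/8,J)$ between consecutive impulses. A pair of steps that starts at $|z|\ge M+2J$ then reduces $|z|$ by at least $\kappa/2$, and any pair changes it by at most $4J$. Hence a state with $|z|\le M_1+1$ remains in a fixed compact part of its half. After a bounded number of steps it satisfies $|z_k|\le M_1$ at every step.

### G. Cross ratio of four phases

For $\theta_1<\theta_2<\theta_3<\theta_4<\theta_1+2\pi$, put $w_j=e^{i\theta_j}$ and
$$Y=\frac{|w_1-w_2|\,|w_3-w_4|}{|w_2-w_3|\,|w_4-w_1|}.$$
We call $(\theta_1,\theta_2)$ and $(\theta_3,\theta_4)$ the arcs, and the other two intervals the gaps.

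**Lemma 4.** Let the four phases solve Eq. (1) with the same $W$ and the same impulses, and add the drift $(-1)^jv|\sin\theta_j|$ to $\theta_j$, where $v\ge0$. As long as the phases remain distinct, $\log Y$ increases at rate at least $2v-\epsilon^2$ between impulses. At an impulse it decreases by at most $\kappa$.

*Proof.* The Stratonovich form of Eq. (1) is
$$d\theta=2\pi\,dt-\epsilon\sin\theta\circ dW+\tfrac14\epsilon^2\sin2\theta\,dt.$$
By Eq. (4), an impulse is a flow of $-\sin\theta$, followed by the flow of $\frac14\sin2\theta$ for time $\kappa_a$. The vector fields $1$ and $\sin\theta$ generate Möbius maps, so they preserve $Y$ [14]. Along $\frac14\sin2\theta$, the derivative of $\log|w_i-w_j|$ is
$$\tfrac14\cos(\theta_i+\theta_j)+\tfrac18(\cos2\theta_i+\cos2\theta_j).$$
The derivative of $\log Y$ is therefore $\frac14\operatorname{Re}[(w_1-w_3)(w_2-w_4)]$, which has modulus at most 1.

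The added drifts enlarge both arcs and contribute $v\sum_j|\sin\theta_j\,\partial_j\log Y|$. It remains to show that this sum is at least 2.

Choose a real Möbius coordinate $x$ in which the arcs are $|x|<r$ and $|x|>1/r$, where $0<r<1$. At each of the four points,
$$|\partial_x\log Y|=\frac{k}{2|x|},\qquad k=\frac{1+r^2}{1-r^2}.$$
The field $\sin\theta$ becomes $c_0+c_1x+c_2x^2$, with $c_1^2-4c_0c_2=1$. The sum equals $kS$, where
$$S=\max(|c_1|,|c_0/r+c_2r|)+\max(|c_1|,|c_0r+c_2/r|).$$
Since $S\ge2|c_1|$ and $S\ge|c_0-c_2|(1/r-r)$,
$$1\le c_1^2+(c_0-c_2)^2\le\frac{S^2}4+\frac{S^2}{(1/r-r)^2}=\Big(\frac{kS}2\Big)^2.\qquad∎$$

## III. RESULTS

### A. Longest memory and the threshold for weak ergodicity

**Theorem 1.**

(a) As $R\to\infty$, $\log T_{\max}(R)=(\gamma+o(1))R\log R$.

(b) If $\limsup f_n/\Lambda(t_n)<1/\gamma$, the product of the SPTOs is weakly ergodic for all amplitudes in $[-A,A]$.

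(c) If $\liminf f_n/\Lambda(t_n)>1/\gamma$ and $A_n=(-1)^nA$, it is not weakly ergodic. An oscillator with $|z|\le1$ at time $s$ stays in its half forever, with probability tending to 1 as $s\to\infty$.

*Proof.* Consider a unit time window in which the impulses are at least $1/R$ apart. It contains many more than $2\ell+2$ steps. Run a track from 0 with zero control for $\ell$ steps. Then continue it in two ways, $Z^+$ and $Z^-$, with the constant controls $+\kappa$ and $-\kappa$.

Until $Z^+=b$ or $Z^-=-b$, clipping cannot reduce $Z^+-Z^-$. By Eq. (5), this difference grows by at least $2\kappa-\kappa$ per step. One of the two tracks is therefore erasing after at most $2b/\kappa+1$ further steps. Its action is at most
$$\Big(\frac{2b}\kappa+1\Big)\frac{\kappa^2R}{2\epsilon^2}\le\gamma RL+CR.$$
Lemma 2 gives, uniformly in the train,
$$\alpha(t,t+1)\ge\exp\{-(\gamma+o(1))R\log R\}. \tag{10}$$
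Together with Eq. (2), this proves the upper bound in (a).

For the lower bound, use alternating impulses with $I_n=1/R$, and start at $z=0$ in each half. Lemma 3 gives $\delta(s,s+t)\ge1-2(t+1)e^{-(\gamma-\eta)RL}$ for every fixed $\eta>0$.

For (b), apply Eq. (10) to $[j,j+1]$ with $R=c\Lambda(j+1)$, where $c<1/\gamma$ exceeds the limit superior. Then $R\log R\sim c\log j$. The overlaps are at least $j^{-c\gamma-o(1)}$, so their sum diverges.

For (c), apply Lemma 3 from time $j$ on with $R=c\Lambda(j-1)$, where $c>1/\gamma$ is below the limit inferior. The probability that a passage begins in $[j,j+1]$ is at most $j^{-c(\gamma-\eta)+o(1)}$. This is summable for small $\eta$. Hence two densities supported in $|z|\le1$, in opposite halves, at a late time remain almost disjoint forever. ∎

Weak ergodicity can also fail for the Gaussian kernel of [3]. Continue the linear ramp of that paper indefinitely, so that $f_n=f_1+(n-1)f_{\rm step}$ with $f_{\rm step}>0$, and alternate the amplitudes. The total time $\sum I_n$ is infinite. The phase increment between impulses has mean and variance $O(I_n)$. For large $n$, it exceeds any fixed tolerance with probability at most $Ce^{-cf_n}$. These probabilities are summable, so the holding property gives the conclusion of Theorem 1(c).

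### B. Memory and spike generation

The oscillator in Theorem 1(c) retains one bit and does not fire. We show that, at rates of that order, no train can retain more than one bit or combine memory with sustained firing. Let $N(t)$ be the number of spikes up to time $t$.

**Theorem 2.** Suppose that $f_n=O(\Lambda(t_n))$, and take any initial distribution.

(a) If the product is not weakly ergodic, then $\mathbf EN(t)=O(t^\beta)$ for every $\beta>0$.

(b) The tail $\sigma$-field of the phase does not contain three disjoint events of positive probability. In this sense at most one bit survives.

*Proof of (a).* The expectation $\mathbf EN(t)$ is finite, because crossings are one-way and the lifted phase has finite mean. Suppose that, for some $\beta>0$, the expected number of spikes in $[T,2T]$ is at least $T^\beta$ for arbitrarily large $T$. It suffices to deduce weak ergodicity.

Divide $[T-1,2T+1]$ into steps with $R=C\Lambda(T)$. Then $e^{o(RL)}=T^{o(1)}$. For each sojourn in the lower half that begins in $[T,2T]$, call the first time with $z\ge b$ an *arrival*. Every spike in $[T,2T]$ except the first is preceded by its own arrival.

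Let $p_n$ be the probability of an arrival in step $n$. A further arrival in the same step requires the range of $\epsilon W$ to exceed $b$. By the strong Markov property, the expected number of arrivals in the step is at most $2p_n$. Summing over the steps that meet $[T,2T]$ gives $\sum p_n\ge(T^\beta-1)/2$.

An arrival in step $n$ produces an erasing track. Let $m_0$ be the step in which the path last left $z\le-b$, and put $m=\max(m_0,n-\ell)$. Set $Z_k=z_k$ for $m<k\le n$ and $Z_{n+1}=b$. Set $Z_m=-b$ if $m=m_0$, and $Z_m=z_m$ otherwise.

Let $\omega_k$ be the range of $\epsilon W$ in step $k$. The controls $y_k=Z_{k+1}-G_k(Z_k)$ satisfy $|y_k|\le\omega_k+C$ in the first and last steps, and $|y_k|\le\omega_k+C/L$ in the others. Thus, after enlarging the constant in $\rho$,
$$\|y\|\le\Omega_n+\rho,\qquad \Omega_n^2=\sum_{k=n-\ell}^n\frac{\omega_k^2}{2\epsilon^2I_k}.$$

Let $a_n$ be the infimum of $\|y\|$ over erasing tracks that start no earlier than $n-\ell$ and end at $n+1$. This number is deterministic. Put $x_n=(a_n-\rho)^+$ and $\alpha_n=\alpha(t_{n-\ell-1},t_{n+2})$. The $\omega_k$ are independent, so Eq. (8) and Lemma 2 give
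$$p_n\le C_\eta^{\ell+1}e^{-(1-\eta)x_n^2},\qquad \alpha_n\ge e^{-(x_n+2\rho)^2}.$$
Since $\ell+\rho^2=o(RL)$, it follows that $\alpha_n\ge p_n^qT^{-o(1)}$ for every fixed $q>1$.

There are $T^{1+o(1)}$ steps. Hölder's inequality with $q=1+\beta/2$ gives $\sum\alpha_n\ge T^{\beta/2}$ for large $T$. Each residue class of $n$ modulo $\ell+3$ gives nonoverlapping windows, and one class has total overlap at least $T^{\beta/3}$. By Eq. (2), $\delta(T-1,2T+1)\to0$ along the chosen values of $T$. ∎

*Proof of (b).* We first show that every unit window with rate at most $R$ admits two probability measures $\nu_\pm$ with the following property:

> From each initial state, the law at the end of the window dominates $e^{-CR\sqrt L}\nu_+$ or $e^{-CR\sqrt L}\nu_-$.

Run a track $Z$ with zero control from index $m$ to $m+2\ell$. If it equals $\pm b$ at an index at least $m+\ell$, Lemma 2 proves the claim with a single measure. Assume that it does not.

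For $k\ge m+\ell$, obtain $\Gamma_k(x)$ by taking the point of $[G_k(x)-d,G_k(x)+d]$ nearest to $Z_{k+1}$ and clipping it. These maps are nondecreasing, and
$$|\Gamma_k(x)-Z_{k+1}|\le(|x-Z_k|-d)^+.$$
Let $X^\pm$ be their orbits from $\pm b$ at index $m+\ell$. Both orbits end at $Z_{m+2\ell}$. Let $k_\pm$ be the last index at which $X^\pm=\pm b$. By symmetry, assume that $k_+\le k_-$.

As in Lemma 2, from any initial state we obtain $z_{k_+}\le b$ and then $z_{k_-}\le X^+_{k_-}$, with probability at least $e^{-CR\sqrt L}$. The $\Gamma$-orbit of $\operatorname{clip}(z_{k_-})$ lies between $X^-$ and $X^+$, so it is never clipped after $k_-$. Its controls are at most $d$ in modulus.

By Lemma 1(i), the process follows this orbit to within $1/L$ at each later index, with probability at least $\exp\{-C\ell R(d^2+L^{-2})\}\ge e^{-CR\sqrt L}$. If $z_{k_-}<-b$, we use the mirror version of Lemma 1(ii) for the first of these steps. The last step gives a density bound on $|z-Z_{m+2\ell}|\le1/L$ in one of the two halves. Propagating the two uniform measures on this interval to the end of the window proves the claim.

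For the window $[j,j+1]$, the weight in the claim is $q_j=j^{-o(1)}$. Let $E_1,E_2,E_3$ be disjoint tail events. Let $H_{i,j}$ be the conditional probability of $E_i$ given the phase at the end of that window, with versions chosen so that $H_{i,j}\ge0$ and $\sum_iH_{i,j}\le1$.

For each $j$, some index $i$ has $\nu_+(H_{i,j})\le1/2$ and $\nu_-(H_{i,j})\le1/2$. For that index, $H_{i,j}\le3/4$ with probability at least $q_j/3$, whatever the state at time $j$. Since $\sum q_j=\infty$, one fixed $i$ is selected on a set of windows with divergent total weight. Almost surely, $H_{i,j}\le3/4$ infinitely often. By martingale convergence, $H_{i,j}\to\mathbf 1_{E_i}$. Hence $\Pr(E_i)=0$. ∎

A slightly higher rate removes the conflict between memory and firing.

**Theorem 3.** For every $\beta>0$ there is a train with $f_n=O((\log t_n)^{1+\beta})$ that has the following property. Start the oscillator at an integer time $j_0$ with $|z|\le1$. With probability tending to 1 as $j_0\to\infty$, it fires exactly once in every second window $[j,j+1)$, $j\ge j_0$, and never in the others. The windows containing spikes have $j-j_0$ even if it started in the lower half, and odd if it started in the upper half.

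*Proof.* In $[j,j+1)$, for large $j$, use $R=\lceil(\log j)^{1+\beta}\rceil$ equally spaced impulses. The first impulses exchange the two halves, and the remaining ones alternate between $A$ and $-A$.

For the exchange, fix a large integer $m$ and put $k=\lceil L^3\rceil$. Use amplitudes $\pm\tanh(h/k)$ so that $u=\sum\operatorname{artanh}A_n$ performs $m$ cycles $0\to h\to-h\to0$, each of $4k$ steps. By continuity we can choose $h\in(0,L]$ so that $\int\cosh u\,dt=1/2$ over the whole exchange. Indeed, this integral is $o(1)$ at $h=0$ and is at least 1 at $h=L$. In each cycle,
$$\int\cosh u\,dt=\frac1{2m},\qquad\int\sinh u\,dt=0.$$
The exchange lasts $O(L^3/R)$, and its impulses satisfy $\sum\kappa_{A_n}\le4mk(h/k)^2=O(1/L)$.

Measure $U$ and $W$ from time $j$, and suppose that $|\epsilon W|\le\eta$ during the exchange. By Eq. (6), $\vartheta$ varies by $O(1/m)+o(1)$ within a cycle. It therefore advances by $\pi/m+O(m^{-2}+\eta/m)+o(1)$ per cycle, where these $O$ constants are absolute. At the end $|U|\le\eta$, so $\theta$ has advanced by $\pi+O(1/m+\eta)+o(1)$.

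Choose $m$ large and $\eta$ small. A state with $|z|\le M_1$ then crosses exactly one of the points $0,\pi$ and arrives in the other half with $|z|\le M_1+1$. By the holding property, the alternating impulses return it to $|z|\le M_1$ by time $j+1$.

The required bounds on the noise fail with probability at most $Ce^{-cR/L^3}+CRe^{-cR}$. This is summable in $j$. A spike occurs exactly when an exchange starts in the lower half. ∎

### C. Impulses of one sign

**Theorem 4.** There is $c=c(A,\epsilon)>0$ such that $\alpha(t,t+4)\ge c$ for every $t$ and every train whose amplitudes all lie in $[0,A]$, or all lie in $[-A,0]$. No restriction on the intervals is needed.

*Proof.* By symmetry, take $A_n\ge0$, so that no impulse decreases $z$. Set $t=0$.

*First, the state leaves the quadrant $Q=(\pi/2,\pi)$ by time 1 with probability at least $c$.* An impulse raises $\cos\theta=\tanh z$ by at least $cA_n\operatorname{sech}^2z$. Itô's formula for the bounded function $\cos\theta$ therefore gives
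$$\mathbf ED\le C,\qquad D=\sum_{0\le t_n<1}A_n\operatorname{sech}^2z(t_n-).$$

Let $\tilde z$ start at the same point of $Q$ and be driven by $\epsilon W-vt$. While both processes remain in $Q$, we have $\tilde z\le z<0$. Put $\Delta=z-\tilde z$. Equation (4) implies $(G_a')^2=1-a^2\operatorname{sech}^2G_a$. Integrating $1-G_a'$ over $(-\infty,z]$ shows that an impulse reduces $\Delta$ by at most $CA_n\operatorname{sech}^2z$. Also $\cosh\tilde z-\cosh z\ge\cosh\Delta-1$. Thus
$$\Delta(t)\ge(v-\epsilon^2)t-CD+2\pi\int_0^t(\cosh\Delta-1)\,ds.$$

With probability at least $1/2$, $D$ is below a fixed constant. On that event, for a sufficiently large fixed $v$, the inequality forces $\Delta$ to blow up before time 1 unless one of the processes has left $Q$. One of them therefore leaves with probability at least $1/4$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, the original process leaves with probability at least $e^{-v^2/\epsilon^2}/16$.

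*Second, the state is in the upper half with $z\ge2$ at time 3, with probability at least $c$.* From the first time outside $Q$, require $\epsilon W$ to follow a line of large fixed slope, with an error $w$ satisfying $|w|\le1/4$. Put $q=z-w$. In the lower half, $\dot q\ge2\pi e^{-1/4}\cosh q$, so the state enters the upper half within time $e^{1/4}/2$. In the upper half, $q$ starts at a value at least 0, and $\dot q\ge10$ whenever $-1\le z\le4$. Hence $q$ reaches 3 within time 1 and does not fall below 3 afterward.

*Third, two such states can be coupled.* Drive the one with larger $z$ by $W$ and the other by $-W$. As long as both have $z\ge0$, their difference satisfies
$$d\Delta\le-2\pi(\cosh\Delta-1)\,dt+2\epsilon\,dW,$$
and impulses do not increase it. Fix $\tau>0$ with $2\tau(2\pi\cosh2+\epsilon^2)\le1$. If $|\epsilon W|\le1/4$ for a time $\tau$, then $\Delta\le C_1$ at the end of that time, whatever its initial value.

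Require $\epsilon W$ then to follow, to within $1/4$, a line that falls by $C_1+1$ in a further time $\tau$. The copy with smaller $z$ stays in $z\ge0$, and the copies meet. By Eq. (7), this event has a probability independent of the train. Running the copies independently until time 3 completes the proof. ∎

### D. Impulses in bursts

Theorem 1(b) restricts every interval. We now restrict only the number $n(T)$ of impulses up to time $T$, so arbitrarily dense bursts are allowed.

**Theorem 5.** If
$$\liminf_{T\to\infty}\frac{n(T)}{T\Lambda(T)}<\frac1{2\gamma},$$
the product is weakly ergodic for all amplitudes in $[-A,A]$.

*Proof.* Choose $c_1<c_2<1/(2\gamma)$ such that $n(T)\le c_1T\Lambda(T)$ for arbitrarily large $T$. For such $T$, and a small fixed $\eta>0$, put
$$R=c_2\Lambda(T),\qquad v=\kappa R,\qquad h=\frac\eta R,\qquad \tau=\frac{4L+\sqrt L}{\kappa R}.$$
Call a window of length $\tau+2h$ *good* if its first and last parts of length $h$ contain no impulse, and its middle part contains at most $R\tau$ impulses. The starting times in $[0,T-1]$ of the other windows have measure at most
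$$(2h+1/R)\,n(T)\le(1+2\eta)(c_1/c_2)\,T.$$
For small $\eta$, there are therefore at least $cT$ disjoint good windows.

Fix a good window and two distinct initial phases $\theta,\theta'$. Run the four processes of Lemma 4 from $\theta_1=\theta_2=\theta$ and $\theta_3=\theta_4=\theta'$.

On an impulse-free interval of length $h$, each process satisfies
$$\int|\sin\theta_j|\,dt\ge ch^2 \tag{11}$$
with probability $1-o(1)$, uniformly in its initial phase. To see this, note that $y=\sin\theta_j$ obeys
$$dy=2\pi\cos\theta_j\,dt+y\,[O(v)\,dt+O(1)\,dW].$$
Since $vh=\kappa\eta$ is small, with probability $1-o(1)$ the integrating factor $\mathcal E$ stays in $[1/2,2]$ and $\theta_j$ moves by less than $0.1$. Then either $|y|\ge1/2$ throughout, or $y/\mathcal E$ is monotone with speed bounded below. Both cases give Eq. (11).

The length $\Delta$ of an arc or a gap, with endpoints $\theta_i$ and $\theta_j$, satisfies
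$$d\Delta=\pm v(|\sin\theta_i|+|\sin\theta_j|)\,dt+\Delta\,[O(1)\,dt+O(1)\,dW].$$
The sign is positive for arcs and negative for gaps. By Eq. (11) and variation of constants, an impulse-free part has two effects with probability $1-o(1)$. It makes both arcs longer than $c/R$, and it closes any gap shorter than $c/R$.

Unless a gap has already closed, we thus have $Y\ge c/R^2$ after the first part. By Lemma 4, $\log Y$ grows in the middle part by at least
$$(2v-\epsilon^2)\tau-\kappa R\tau=4L+\sqrt L-o(1).$$
Then $Y/R^2\to\infty$, so one gap has length $o(1/R)$, and it closes in the last part. It follows that one of the two gaps, say $(\theta_2,\theta_3)$, closes during the window with probability at least $1/4$.

Switch off the added drifts of this pair when it meets. Each added drift is an adapted shift of $W$ with speed at most $v/\epsilon$. Its action is at most
$$V=\frac{v^2(\tau+2h)}{2\epsilon^2}=(2\gamma c_2+o(1))\log T.$$
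By Chebyshev's inequality, each of the two Girsanov densities that remove the drifts exceeds $e^{-V-C\sqrt V}$ with probability at least $15/16$. Hence, with probability at least $1/8$, both bounds hold and the final phases coincide. The two original transition laws therefore share a measure of mass at least $e^{-V-C\sqrt V}/8$.

The good windows have total overlap at least $T^{1-2\gamma c_2-o(1)}$, which tends to infinity. Omitting the windows before any fixed time does not change this, and Eq. (2) applies. ∎

## IV. DISCUSSION

The mechanism behind these results is the factorization in Eq. (4). Each impulse consists of a Möbius map and a contraction toward the middle of each half of the cycle. Alternating signs cancel the Möbius parts and leave a restoring drift of size $\kappa R/2$. The rotation overcomes this drift only within a phase distance of order $1/R$ from $0$ and $\pi$. Because the noise vanishes at those two points, that region lies at distance about $\log R$ in the coordinate with additive noise. The product of drift and distance gives the exponent $\gamma R\log R$, and Theorem 1 shows that no other train with the same bounds improves it.

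For coding, the sign of the input is decisive in this model. Purely excitatory or purely inhibitory input cannot prolong the transient beyond a time that depends only on $A$ and $\epsilon$. Input of both signs can make it permanent. At the lowest order of rates that allows this, memory requires near silence, which supports the view in [3] that a firing oscillator forgets its initial density. At slightly higher rates, spike times can depend on the initial phase forever.

Three limitations remain. First, the sharp constants concern the exact operators of Eq. (1), and we do not claim them for the Gaussian approximation, whose tails differ. Second, for arbitrary bursts, Theorems 1(c) and 5 place the least number of impulses needed for permanent memory between $1/(2\gamma)$ and $1/\gamma$ times $T\log T/\log\log T$, and we have not closed this gap. Third, the relaxation rate is taken to infinity before the input rate grows. At a finite relaxation rate, the state cannot return to the limit cycle between closely spaced impulses, and our proofs do not apply. Whether the memory time is then bounded uniformly over all inputs is a topic for future study.
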